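# Entropy Numbers for Convex Combinations of Indefinite Kernels: When Signs Matter

Claude

*Autonomous unpublished manuscript*

Covering number bounds for linear programming machines with an indefinite kernel are derived in a feature space built from the absolute values of the eigenvalues. We determine how much can be lost by forgetting the signs. Kernels are continuous and of trace class, and $e_n$ is the dyadic entropy number of their absolute convex hull in the uniform norm.

There are three regimes. For invariant kernels on compact abelian groups or spheres, only constants are lost if $e_n$ decays faster than $1/n$ by a power. When the decay is also regular, we give a formula for the order of $e_n$ in terms of the moduli of the Fourier coefficients and volumes attached to sets of frequencies. For general symmetric kernels with uniformly bounded eigenfunctions, forgetting the signs can turn the rate $n^{-\alpha}$, $\alpha>1$, into $n^{-2\alpha(\alpha-1)/(2\alpha-1)}$, and this is exactly the worst case. At the rate $1/n$ it can produce arbitrarily slow decay, even for invariant kernels.

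## 1 Introduction

A linear programming machine uses functions $\sum_i\alpha_ik(\cdot,x_i)$ with $\sum_i|\alpha_i|\le1$, where $k$ need not be positive definite. Smola, Elisseeff, Schölkopf and Williamson [2000, Theorem 21.11] bound the entropy numbers $e_n(k)$ of this class. They expand $k=\sum_j\lambda_j\psi_j\otimes\psi_j$ and work with the features $\sqrt{|\lambda_j|}\,\psi_j$.

A bound obtained from these features alone holds equally for the positive kernel
$$|k|:=\sum_j|\lambda_j|\,\psi_j\otimes\psi_j .$$
It can therefore never fall below $e_n(|k|)$, however carefully the scaling operators are chosen. We ask how far this limit is from the truth. The two may differ because signs produce cancellation in the uniform norm.

Suppose that $e_n(k)=O(n^{-\alpha})$. The worst case is as follows.

| Kernel | Range | Worst case of $e_n(\lvert k\rvert)$ |
|---|---|---|
| invariant | $\alpha>1$ | $n^{-\alpha}$ |
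| symmetric, bounded eigenfunctions | $\alpha>1$ | $n^{-2\alpha(\alpha-1)/(2\alpha-1)}$ |
| either kind | $\alpha=1$ | arbitrarily slow decay |

The first row is the main result, and it is a lower bound: in this range no choice of signs makes the class substantially smaller. We prove it as an inequality for each $n$, with constants independent of the group and with no monotonicity assumption on the Fourier coefficients.

We briefly recall related work. Entropy numbers of convex hulls are bounded through the entropy of the generating set by Carl et al. [1999, 2014] and Steinwart [2003], and through smoothness of a parametrization by Siegel and Xu [2024]. These estimates are sharp over classes of generating sets or for particular ones. Gonzalez and Jordão [2024] and Avetisyan et al. [2026] treat Hilbert space balls of positive invariant kernels. Volumes of sets of trigonometric polynomials are an established source of lower bounds for particular multipliers [Temlyakov, 2017].

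The closest general results are those of Milman and Pisier [1987] and Pajor and Tomczak-Jaegermann [1989]; see also Pisier [1989, Chapter 9]. They control the entropy of a convex subset of Hilbert space by the volumes of all its projections, and our argument descends from theirs. Their results apply to $|k|$, but give no lower bound for $k$. The additional step here is to locate an almost Euclidean ball inside the feature body, in a subspace spanned by frequencies. Changing signs maps such a ball onto itself, so cancellation cannot remove it.

Section 2 collects tools. Section 3 treats general kernels, Section 4 invariant kernels, and Section 5 the rate $1/n$. The appendices contain a remark on bounds that use only eigenvalues, followed by the proofs.

## 2 Tools from Functional Analysis

The letters $c,C$ denote positive constants, which are integers when they multiply an index. They are absolute unless a statement has fixed parameters, such as $\alpha$, on which they may depend. We write $|\cdot|$ for a Hilbert space norm, $B$ for its unit ball, and $\omega_d$ for the volume of the $d$-dimensional unit ball. Put $L(u):=1+\log u$, so that $L(uv)\le L(u)L(v)$ for $u,v\ge1$.

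**Definition 2.1 Entropy Numbers**
For a subset $A$ of a normed space, $\mathcal N(A,r)$ is the least number of balls of radius $r$ covering $A$, and
$$e_n(A):=\inf\{r:\mathcal N(A,r)\le2^n\},\qquad n\ge0.$$
For an operator, $e_n(T)$ refers to the image of the unit ball.

We use the elementary inequalities
$$e_{n+m}(T+T')\le e_n(T)+e_m(T'),\qquad e_{n+m}(TT')\le e_n(T)e_m(T').\tag{2.1}$$
If $A$ contains more than $2^n$ points at mutual distance at least $r$, then $e_n(A)\ge r/2$.

**Proposition 2.2 Duality** [Artstein et al., 2004]
If $T$ is compact and its domain or target is a Hilbert space, then $e_{Cn}(T^*)\le Ce_n(T)$ and $e_{Cn}(T)\le Ce_n(T^*)$.

Below, $g$ is a standard Gaussian vector and $w(A):=\mathbb E\sup_{x\in A}\langle g,x\rangle$.

**Proposition 2.3 Sudakov's inequality** [Sudakov, 1971]
For bounded $A\subset\mathbb R^N$ one has $\log\mathcal N(A,r)\le Cw(A)^2/r^2$.

The next device is taken from the estimate of the K-convexity constant by Pisier [1981]. We include its short proof.

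**Proposition 2.4 Linearization**
Let $A\subset\mathbb R^N$ be compact, convex and symmetric. Let $f:\mathbb R^N\to A$ be measurable, and put $J=\mathbb E f(g)g^{\top}$. For each integer $l\ge1$ there is a map $Y:\mathbb R^N\to2lA$ with
$$\mathbb E|Jg-Y(g)|^2\le l^24^{-l}\,\mathbb E|f(g)|^2 .$$

The following theorem is needed only for the volume formula. The passage from convex bodies to even densities is due to Ball [1988].

**Proposition 2.5 Slicing** [Klartag and Lehec, 2025]
There is an absolute $C_0\ge1$ such that every even log-concave probability density $f$ on $\mathbb R^d$, with covariance $\Gamma$, satisfies $\|f\|_\infty(\det\Gamma)^{1/2}\le C_0^d$.

The last two tools serve in the examples.

**Proposition 2.6 Finite dimensional estimates** [Schütt, 1984; Carl, 1985]
For $1\le j\le N$, $1\le p\le q\le\infty$ and $T:\ell_1^N\to\ell_4^N$,
$$e_j(\mathrm{id}:\ell_p^N\to\ell_q^N)\le C\Big(\frac{\log(1+N/j)}j\Big)^{\frac1p-\frac1q},\qquad e_j(T)\le C\|T\|\Big(\frac{\log(1+N/j)}j\Big)^{\frac12}.$$

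**Proposition 2.7 Sums of blocks**
Fix $q>1$, $\alpha>\beta>0$ and $\kappa\ge0$. For $i\ge1$, let $T_i$ have rank at most an integer $D_i\asymp q^i$, and suppose that
$$e_j(T_i)\le CD_i^{-\alpha}i^{-\kappa}\Big(\frac{D_i}{j+1}\Big)^{\beta}\qquad(0\le j\le D_i).$$
Then $e_n(\sum_iT_i)=O(n^{-\alpha}\log^{-\kappa}n)$.

## 3 Convex Combinations of General Kernels

Let $\mathcal X$ be a compact metric space with a probability measure $\mu$ of full support. A continuous real kernel defines an operator from signed measures to continuous functions,
$$T_k:M(\mathcal X)\to C(\mathcal X),\qquad T_k\nu=\int k(\cdot,y)\,d\nu(y).$$
The image of the unit ball is the closed absolute convex hull of the functions $k(\cdot,y)$. We set $e_n(k):=e_n(T_k)$. This is the quantity controlled by the sample-independent bound (21.33) of Smola et al. [2000], for scalar outputs.

In this section we adopt their hypotheses. Thus $k$ is symmetric, its nonzero eigenvalues satisfy $\sum_j|\lambda_j|<\infty$, and its orthonormal eigenfunctions satisfy $\|\psi_j\|_\infty\le C_k$. Order the eigenvalues by decreasing modulus. Let $H\subset L_2(\mu)$ be the closed span of the $\psi_j$, and put
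$$\Phi(x):=\sum_j\sqrt{|\lambda_j|}\,\psi_j(x)\psi_j,\qquad K:=\Big\{\int\Phi\,d\nu:\|\nu\|\le1\Big\}.$$
The *feature body* $K\subset H$ is compact, convex and symmetric. Define the evaluation operator $Sh:=\langle\Phi(\cdot),h\rangle$ and the orthogonal operator $\sigma\psi_j:=\operatorname{sgn}(\lambda_j)\psi_j$. Then
$$k(x,y)=\langle\Phi(x),\sigma\Phi(y)\rangle,\qquad |k|(x,y)=\langle\Phi(x),\Phi(y)\rangle,\qquad e_n(k)=e_n(S\sigma K).\tag{3.1}$$

The following facts are standard consequences of this representation.

**Proposition 3.1 Bounds that ignore signs**
One has $|\lambda_n|\le2e_n(k)$ and $e_n(K)^2\le4e_n(|k|)$. If $\theta$ is a contraction on $H$, the kernel $k'(x,y)=\langle\Phi(x),\theta\Phi(y)\rangle$ satisfies
$$e_{Cn}(k')\le Ce_n(K)^2\qquad(n\ge0).$$

Up to constants, $e_n(|k|)$ is therefore the best bound available without looking at the signs. Its worst case is as follows.

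**Theorem 3.2 The exact loss for general kernels**
Let $\alpha>1$ and $\alpha^*:=\dfrac{2\alpha(\alpha-1)}{2\alpha-1}$.

1. Under the hypotheses of this section, $e_n(k)=O(n^{-\alpha})$ implies $e_n(|k|)=O(n^{-\alpha^*})$.
2. There is such a kernel with $C_k=1$, $e_n(k)\asymp n^{-\alpha}$ and $e_n(|k|)\asymp n^{-\alpha^*}$.

The factor lost is $n^{\alpha/(2\alpha-1)}$, which always exceeds $\sqrt n$. In the example, $K$ contains large cubes on which the form $\langle\cdot,\sigma\cdot\rangle$ vanishes identically.

## 4 Convex Combinations of Invariant Kernels

### 4.1 Feature Space

Let a compact group $\mathcal G$ act continuously and transitively on $\mathcal X$, preserving $\mu$. Assume that the real space $L_2(\mu)$ is an orthogonal sum of *pairwise inequivalent* irreducible subspaces $E_\xi$. We call the labels $\xi$ frequencies. Examples are compact abelian groups, where $E_\xi$ is spanned by the real and imaginary parts of a character, and spheres, where $E_\xi$ consists of the spherical harmonics of one degree.

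An *invariant kernel* is a continuous kernel with trace class integral operator such that $k(\gamma x,\gamma y)=k(x,y)$ for all $\gamma\in\mathcal G$. Neither symmetry nor bounded eigenfunctions are required.

By Schur's lemma, the integral operator acts on $E_\xi$ as a number $|\lambda_\xi|\ge0$ times an orthogonal map commuting with $\mathcal G$. On an abelian group these are the modulus and the phase of a Fourier coefficient. Let $H$ be the sum of the $E_\xi$ with $|\lambda_\xi|>0$, let $\sigma$ be the sum of the orthogonal maps, and define $\Phi,K,S$ as before.

An orthonormal basis of $E_\xi$ satisfies $\sum\psi(x)^2=\dim E_\xi$. Hence the expansions converge uniformly, and (3.1) and Proposition 3.1 remain valid. The body $K$ is invariant. Every finite dimensional invariant subspace $F\subset H$ is a sum of spaces $E_\xi$, and consequently
$$\sigma F=F.\tag{4.1}$$

For a finite nonempty set $\Omega$ of frequencies, let $\psi_1,\dots,\psi_d$ be an orthonormal basis of $\bigoplus_{\xi\in\Omega}E_\xi$, where $d=d(\Omega)$. Define
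$$\rho(\Omega):=\Big(\omega_d^{-1}\operatorname{vol}\operatorname{conv}\{\pm(\psi_1(x),\dots,\psi_d(x)):x\in\mathcal X\}\Big)^{2/d}.$$
The support function of this convex hull is the uniform norm, which lies between the $L_2$ norm and $\sqrt d$ times it. Thus $1\le\rho(\Omega)\le d$. The number $\rho(\Omega)$ does not depend on the kernel. Put
$$V_n(k):=\sup_\Omega\;4^{-n/d(\Omega)}\,\rho(\Omega)\Big(\prod_{\xi\in\Omega}|\lambda_\xi|^{\dim E_\xi}\Big)^{1/d(\Omega)}.\tag{4.2}$$
If $P_\Omega$ is the projection onto these frequencies, the expression under the supremum equals $(2^{-n}\operatorname{vol}(P_\Omega K)/\omega_d)^{2/d}$. Comparing volumes gives
$$V_n(k)\le e_n(K)^2.\tag{4.3}$$

### 4.2 Almost Inscribed Balls

Fix $\delta:=1/(20000\,C_0)$. Write $g_F$ for a standard Gaussian vector in a subspace $F$.

**Definition 4.1 Inner radii**
Let $Q\subset H$ be compact, convex, symmetric and invariant. Let $b_j(Q)$ be the supremum of all $b>0$ for which some invariant subspace $F$ of finite dimension $D\ge j$ satisfies
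$$\mathbb E\operatorname{dist}^2\big(b\,g_F/\sqrt D,\;Q\big)\le\delta^2b^2,$$
with $\sup\emptyset=0$. For real $m>0$ put
$$\Sigma_m(Q):=\sum_{j\ge m}L(j/m)\,\frac{b_j(Q)}{\sqrt j}.$$

These radii control the entropy of $Q$. In turn, they are controlled both by the function class and by volumes.

**Proposition 4.2 Entropy from inner radii**
One has $e_0(Q)\le C\Sigma_1(Q)$. If $R,\eta>0$ and
$$\Sigma_m(Q)\le R\sqrt m\,(n/m)^\eta\qquad(m=1,\dots,n),$$
then $e_{C_\eta n}(Q)\le R$.

**Proposition 4.3 Inner radii survive cancellation**
If in addition $Q\subset K$, then
$$b_j(Q)^2\le Ce_j(S\sigma Q)\qquad\text{and}\qquad b_j(Q)^2\le CV_j(k).$$

### 4.3 Bounds on Entropy Numbers

**Theorem 4.4 Comparison of invariant kernels**
Let $k,k'$ be invariant kernels with $|\lambda'_\xi|\le|\lambda_\xi|$ for every $\xi$. For all $n\ge1$,
$$e_{Cn}(k')\le\frac Cn\Big(\sum_{j\ge n}L(j/n)\sqrt{\frac{e_j(k)}j}\Big)^2,\tag{4.4}$$
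where $C$ is absolute. In particular, for $1<\alpha\le2$ and again with $C$ absolute,
$$e_{Cn}(k')\le\frac{C}{(\alpha-1)^4}\,\sup_{j\ge n}\Big(\frac jn\Big)^\alpha e_j(k).\tag{4.5}$$

Taking $k'=|k|$ gives the first row of the table. Since (4.5) involves only indices $j\ge n$, it also applies to exponential decay.

Call a positive sequence $(a_n)_{n\ge1}$ *regular* if, for some $1<\alpha\le\beta$, the sequence $n^\alpha a_n$ is nonincreasing and $n^\beta a_n$ is nondecreasing.

**Theorem 4.5 A formula for the entropy numbers**
Let $k$ be invariant and $(a_n)$ regular. With constants depending only on $\alpha$ and $\beta$,
$$\sup_{n\ge1}\frac{e_n(k)}{a_n}\asymp\sup_{n\ge1}\frac{e_n(K)^2}{a_n}\asymp\sup_{n\ge1}\frac{V_n(k)}{a_n}.$$
If one of $e_n(k)$, $e_n(K)^2$ and $V_n(k)$ is of exact order $a_n$, then so are the other two.

Expression (4.2) has the shape of the formula of Gordon et al. [1987] for diagonal operators, which underlies Corollary 21.12 of Smola et al. [2000]. In the regular range, the factor $\rho(\Omega)$ is all that must be added to the eigenvalues to obtain the true order.

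### 4.4 Applications to Kernel Functions

Split a symmetric invariant kernel into its positive and negative spectral parts, $k=k_+-k_-$. If $e_n(k)=O(n^{-\alpha})$ with $\alpha>1$, Theorem 4.4 gives the same rate for $k_+$ and $k_-$. It also gives that rate after any set of frequencies has been deleted.

For an example where $\rho$ matters, take a convolution kernel on the two-dimensional torus whose Fourier coefficients have arbitrary phases and moduli
$$|\lambda_\xi|\asymp(1+|\xi_1|)^{-s}(1+|\xi_2|)^{-s},\qquad s>1.$$
Up to constants, $S(B)$ is the unit ball of the $L_2$ Sobolev space of mixed smoothness $s/2$. Its entropy numbers in the uniform norm have order $n^{-s/2}(\log n)^{(s+1)/2}$ [Dũng et al., 2018, Chapter 6]. Proposition 2.2 and Theorem 4.5 yield
$$e_n(k)\asymp n^{-s}(\log n)^{s+1}.$$
This order is known for the Bernoulli kernel with zero phase [see Temlyakov, 2017]. Here it holds for every choice of phases.

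## 5 Kernels at the Critical Rate

Let $f_i(u,v):=(-1)^{u\cdot v}$ on $\mathbb Z_2^i\times\mathbb Z_2^i=\mathbb Z_2^{2i}$. All $4^i$ Fourier coefficients of $f_i$ equal $\pm2^{-i}$. On the compact group $\prod_{i\ge1}(\{\pm1\}\times\mathbb Z_2^{2i})$, with coordinates $(\varepsilon_i,x_i)$, let $k$ be convolution with
$$\sum_it_i\,2^{-i}\varepsilon_if_i(x_i),\qquad t_i\ge0,\quad\sum_it_i<\infty.\tag{5.1}$$
This kernel is symmetric and invariant, and $C_k=1$. Its $i$-th block has $4^i$ eigenvalues $\pm t_i4^{-i}$.

**Theorem 5.1 Failure at the rate $1/n$**

1. For every sequence $1\ge h_0\ge h_1\ge\dots\to0$ there is a kernel (5.1) with $e_n(k)=O(1/n)$ and $e_n(|k|)\ge h_n/2$.
2. For $t_i=i^{-\kappa}$ with $\kappa>1$, and all large $n$,
$$e_n(k)\asymp n^{-1}(\log n)^{-\kappa},\qquad e_n(|k|)\ge c\,n^{-1}(\log n)^{3-\kappa}.$$

Thus no power of a logarithm can replace the polynomial margin over $1/n$.

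The second part also shows that (4.4) is nearly optimal. If $L(j/n)$ were replaced by $L(j/n)^\vartheta$ with $0\le\vartheta\le1$, the right side for $\kappa>4$ would be $O(n^{-1}(\log n)^{2+2\vartheta-\kappa})$. Hence $\vartheta\ge1/2$ is necessary.

## 6 Discussion

For invariant kernels whose entropy numbers decay faster than $1/n$ by a power, the feature map of Smola et al. [2000] is optimal up to constants. Any gain in rate over their bound can be obtained by estimating the same feature body more accurately. For regular rates, (4.2) gives the result of doing so exactly. For general kernels, and for invariant kernels at the rate $1/n$, polynomial gains are possible that no estimate of the feature body can detect.

We have considered scalar outputs and the uniform norm, so the dependence on a finite sample size is not addressed. The best exponent $\vartheta$ in (4.4) lies in $[1/2,1]$, and we have not determined it.

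## 7 Appendix: A Remark on Bounds from Eigenvalues Alone

Suppose that $|\lambda_j|\asymp j^{-s}$ with $s>1$, under the hypotheses of Section 3. Then
$$cn^{-s}\le e_n(k)\le Cn^{1-s}.$$
The lower bound is Proposition 3.1. The upper bound is Proposition 2.7 applied to the dyadic spectral blocks, which have rank $O(2^i)$ and norm $O(2^{i(1-s)})$.

Invariant kernels attain both ends. For the lower end take $t_i=4^{i(1-s)}$ in (5.1), and use (8.5) below with Proposition 2.7. For the upper end take $k(x,y)=\sum_jj^{-s}x_jy_j$ on $\{\pm1\}^{\mathbb N}$. Its class contains an isometric copy of $n^{-s}[-1,1]^n\subset\ell_1^n$, so (8.1) gives $e_n(k)\ge cn^{1-s}$.

This example also corrects Proposition 21.13 of Smola et al. [2000]. As printed, and combined with their (21.33), it would give $O(n^{1/2-s})$. The best rate that follows from those hypotheses is $O(n^{1-s})$.

## 8 Appendix: Proofs

**Proof (Proposition 2.4)** Bernstein's inequality gives $|P'(0)|\le2l\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $l$. By the Hahn–Banach theorem, there is a signed measure $\tau$ on $[-1/2,1/2]$ with $\|\tau\|\le2l$ and $\int P\,d\tau=P'(0)$ for these polynomials. Set
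$$Y(x):=\int\mathbb E f\big(ux+\sqrt{1-u^2}\,g\big)\,d\tau(u)\in2lA.$$
This operation multiplies the Hermite component of degree $i$ by $\int u^id\tau$. The multiplier is $1$ for $i=1$, is $0$ for the other $i\le l$, and has modulus at most $l2^{-l}$ for $i>l$. The component of degree one is $Jx$, so orthogonality gives the claim. ■

**Proof (Proposition 2.7)** Put $\epsilon_i=D_i^{-\alpha}i^{-\kappa}$ and choose $\zeta>0$ with $(1+\zeta)\beta<\alpha$. Fix an integer $l\ge1$.

For $i>l$ let $j_i=\lfloor q^{l-\zeta(i-l)}\rfloor$. Then $e_{j_i}(T_i)\le C\epsilon_iq^{(1+\zeta)\beta(i-l)}$, and these bounds sum to $O(\epsilon_l)$.

For $i\le l$ let $j_i=(1+M(l-i))D_i$, where $M$ is a large fixed integer. Subdividing a cover inside the range of $T_i$ gives $e_{j_i}(T_i)\le C2^{-M(l-i)}\epsilon_i$. Since $\epsilon_i\le C(q^\alpha2^\kappa)^{l-i}\epsilon_l$, these bounds also sum to $O(\epsilon_l)$.

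Finally $\sum_ij_i=O(q^l)$, and (2.1) completes the proof. ■

**Proof (Proposition 3.1)** Since $\|f\|_1\le\|f\|_2\le\|f\|_\infty$, the class contains an $n$-dimensional $L_2$ ball of radius $|\lambda_n|$, and uniform covers are $L_2$ covers. Comparing volumes gives $|\lambda_n|\le2e_n(k)$.

If $\|\nu\|,\|\nu'\|\le1$ and $T_{|k|}\nu$, $T_{|k|}\nu'$ lie in one ball of radius $\epsilon$, then
$$\Big|\int\Phi\,d(\nu-\nu')\Big|^2=\int T_{|k|}(\nu-\nu')\,d(\nu-\nu')\le4\epsilon.$$
This proves the second inequality. For the third, note that $S^*\nu=\int\Phi\,d\nu$ and $T_{k'}=S\theta S^*$. Apply Proposition 2.2 and (2.1). ■

**Proof (Theorem 3.2)** *Upper bound.* Fix $\tau>0$. Let $Z$ multiply $\psi_j$ by $1/|\lambda_j|$ when $|\lambda_j|>\tau$, and vanish on the orthogonal complement of these functions. Identifying functions with densities, $Z$ maps $C(\mathcal X)$ to $M(\mathcal X)$ with norm at most $1/\tau$. The part of $T_{|k|}$ with eigenvalues above $\tau$ is $T_kZT_k$. Therefore
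$$e_{2n}(|k|)\le\frac{e_n(k)^2}\tau+C_k^2\sum_j\min\{\tau,2e_j(k)\}=O\big(n^{-2\alpha}\tau^{-1}+\tau^{1-1/\alpha}\big).$$
Take $\tau=n^{-2\alpha^2/(2\alpha-1)}$.

*Construction.* For block $i\ge1$, let $q=4^i$ and let $p$ be the least power of two with $p\ge q^{2\alpha-1}$. Put $N=pq$ and $\lambda=N^{-\alpha}$. Then
$$\lambda\sqrt N\asymp p^{-\alpha},\qquad\lambda N\asymp p^{-\alpha^*}.$$
Let $u_1,\dots,u_p$ be the rows of a Hadamard matrix $W$. Let $v_1,\dots,v_q$ be the characters of $\mathbb Z_2^{2i}$, viewed as sign vectors, and put $v'_c=f_iv_c$ with $f_i$ from Section 5. The $v'_c$ are orthogonal, and $|\langle v_1,v'_c\rangle|=\sqrt q$. Define two subsets of $\{\pm1\}^N$:
$$X_i=\{z\otimes v_1:z\in\{\pm1\}^p\}\cup\{\pm u_a\otimes v_c:c\ge2\},\qquad Y_i=\{\pm u_a\otimes v'_c\}.$$
Give $Y_i$ the uniform measure. On $X_i$, choose $c\in\{1,\dots,q\}$ uniformly, and then choose uniformly among the points with second factor $v_c$. Under either measure the $N$ coordinate functions are centred and orthonormal.

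Let $\mathcal X$ be the disjoint union of $X=\prod_iX_i$ and $Y=\prod_iY_i$, each carrying half of its product measure. Write $\lambda^{(i)}$ for the value of $\lambda$ in block $i$, and set
$$k(x,y)=k(y,x)=\sum_i\lambda^{(i)}\langle x_i,y_i\rangle\qquad(x\in X,\ y\in Y),$$
with $k=0$ on $X^2\cup Y^2$.

Let $\phi,\chi$ be corresponding coordinate functions on $X$ and $Y$, extended by zero. Then $\phi\pm\chi$ are orthonormal eigenfunctions with values $\pm1$ and eigenvalues $\pm\lambda^{(i)}/2$. Thus $C_k=1$ and $|\lambda_n|\asymp n^{-\alpha}$. In particular, $k$ is of trace class and $e_n(k)\ge cn^{-\alpha}$.

*Entropy of $k$.* Fix $1<\beta<\alpha$, and split the matrix $\lambda\langle x_i,y_i\rangle$ according to the two parts of $X_i$.

Up to signs and repetitions of rows and columns, the part with $c\ge2$ is a submatrix of $\lambda N$ times an orthogonal matrix. Factor it through $\ell_1^N\to\ell_2^N\to\ell_\infty^N$. By Proposition 2.6, it and its transpose satisfy
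$$e_j\le CN^{-\alpha}\big(N/(j+1)\big)^\beta\qquad(0\le j\le N).$$

The other part has entries $\pm\lambda\sqrt q\langle z,u_a\rangle$, with the sign depending only on $y_i$. It and its transpose have rank at most $p$. They factor, by contractions, through $\lambda\sqrt q\,W:\ell_\infty^p\to\ell_\infty^p$ and its adjoint. Since $\|W:\ell_\infty^p\to\ell_2^p\|=p$, Proposition 2.6 gives for both
$$e_j\le C\lambda\sqrt N\big(p/(j+1)\big)^\beta\le Cp^{-\alpha}\big(p/(j+1)\big)^\beta\qquad(0\le j\le p).$$
Apply Proposition 2.7 to each of the four resulting series. This gives $e_n(k)=O(n^{-\alpha})$.

*Entropy of $|k|$.* On $X^2$ we have $|k|(x,x')=\sum_i\lambda^{(i)}\langle x_i,x'_i\rangle$. Averaging over all other blocks shows that the class contains the functions $\lambda\langle x_i,z\otimes v_1\rangle$ for $z\in[-1,1]^p$. Their uniform distances are $\lambda q\|z-z'\|_1$.

An $\ell_1^p$ ball of radius $r$ has volume $(2r)^p/p!$. Hence
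$$\text{every cover of }[-1,1]^p\text{ by }2^p\text{ sets has a set of }\ell_1\text{ diameter at least }p/6.\tag{8.1}$$
It follows that $e_p(|k|)\ge\lambda N/12\ge cp^{-\alpha^*}$. Successive values of $p$ have bounded ratios, so the bound extends to all $n$. ■

**Proof (Proposition 4.2)** *Step 1: reduction to finite dimension.* For $x\in Q$ and a probability density $f$ on $\mathcal G$, the average $\int f(\gamma)\,\gamma x\,d\gamma$ belongs to $Q$. By the Peter–Weyl theorem, $f$ can be chosen as the square of a finite sum of real matrix coefficients, with almost all its mass near the identity. The average is then close to $x$ and involves finitely many frequencies.

Thus the sections of $Q$ by increasing finite sums of the $E_\xi$ converge to $Q$ in the Hausdorff metric. Their inner radii do not exceed those of $Q$, so we may assume that the space is finite dimensional.

*Step 2: an invariant matrix.* Fix $s>0$, and let $\pi$ be the nearest point projection onto $sQ$. Its connection with local Gaussian widths is familiar from least squares estimation [Chatterjee, 2014]. Put
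$$J:=\mathbb E\,\pi(g)g^\top,\qquad t:=\operatorname{tr}J.$$
The map $\pi$ is 1-Lipschitz and is the gradient of a convex function. Gaussian integration by parts gives $J=\mathbb E\,D\pi(g)$, so $J$ is symmetric with eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots\ge0$. Since $Q$ is invariant, $J$ commutes with $\mathcal G$. Since $0\in Q$, we have $|\pi(g)|^2\le\langle\pi(g),g\rangle$, and hence $\mathbb E|\pi(g)|^2\le t$.

We claim that
$$\mu_j\le Cs\,L(1/\mu_j)\,\frac{b_j(Q)}{\sqrt j}\qquad\text{whenever }j\ge t/8\text{ and }\mu_j>0.\tag{8.2}$$
Let $F$ be the sum of the eigenspaces of $J$ with eigenvalue at least $\mu_j$. It is invariant and has dimension $D\ge j$. Let $U$ equal $\mu_jJ^{-1}$ on $F$ and zero on $F^\perp$, so that $0\le U\le I$. Realize $g$ as
$$g=Ug'+(I-U^2)^{1/2}g'',$$
with $g',g''$ independent standard Gaussian vectors. Then $\mathbb E[Jg\mid g']=\mu_jP_Fg'$.

Apply Proposition 2.4 to $\pi$. The vector $\mathbb E[Y(g)\mid g']$ lies in $2lsQ$, so Jensen's inequality gives
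$$\mathbb E\operatorname{dist}^2(\mu_jg_F,\,2lsQ)\le l^24^{-l}t\le8l^24^{-l}D.$$
For some $l\le CL(1/\mu_j)$ the right side is at most $\delta^2\mu_j^2D$. Thus $b_j(Q)\ge\mu_j\sqrt D/(2ls)$, which proves (8.2).

*Step 3: local widths.* Let $m>0$, and suppose that $m':=t/8\ge m$. For $j\ge m'$, either $\mu_j\le(m'/j)^2$, or (8.2) applies with $L(1/\mu_j)\le2L(j/m)$. There are at most $m'$ indices $j<m'$, and $\sum_{j\ge m'}(m'/j)^2\le2m'$. Summing the eigenvalues gives
$$t\le3m'+Cs\Sigma_m=\tfrac38t+Cs\Sigma_m.$$
In all cases, therefore, $t\le8m+Cs\Sigma_m$.

Given $r>0$ with $r\ge\Sigma_m/\sqrt m$, choose $s=\sqrt m/r$. Then $t\le Cm$. The point $\pi(g)$ maximizes $2\langle g,x\rangle-|x|^2$ over $sQ$, so
$$2s\,w(Q\cap rB)-m\le\mathbb E\big(2\langle g,\pi(g)\rangle-|\pi(g)|^2\big)\le2t.$$
We conclude that
$$w(Q\cap rB)\le Cr\sqrt m\qquad\text{whenever }r\ge\Sigma_m/\sqrt m.\tag{8.3}$$

*Step 4: covering.* If $Q$ contains a point of norm $r$, then $w(Q\cap rB)\ge r\sqrt{2/\pi}$. This contradicts (8.3) when $m$ is a sufficiently small absolute constant $m_0<1$ and $r\ge\Sigma_{m_0}/\sqrt{m_0}$. As $\Sigma_{m_0}\le L(1/m_0)\Sigma_1$, we obtain $e_0(Q)\le C\Sigma_1$.

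The intersection of $Q$ with any ball of radius $r$ lies in a translate of $2(Q\cap rB)$. Proposition 2.3 and (8.3) therefore give
$$\log\mathcal N(Q,r/2)\le\log\mathcal N(Q,r)+Cm\qquad(r\ge\Sigma_m/\sqrt m).$$
Under the stated hypothesis this applies to $r=2^iR$ and $m=\lceil n2^{-i/\eta}\rceil$ for every $i\ge1$. One ball suffices once $2^i\ge Cn^\eta$. Summing over the intervening scales gives $\log\mathcal N(Q,R)\le C_\eta n$. ■

**Proof (Proposition 4.3)** Let $b,F,D$ be as in Definition 4.1, and put $\epsilon=\delta b$. Call $v\in F$ *good* if both $v$ and $\sigma v$ are within $2\epsilon$ of $Q$. By (4.1), $\sigma g_F$ has the same law as $g_F$. By Markov's inequality, $bg_F/\sqrt D$ is therefore good with probability at least $1/2$.

Since $\omega_D\le(2\pi\mathrm e/D)^{D/2}$, this random vector lies in any given ball of radius $20\epsilon$ with probability at most $(33\delta)^D$. A maximal $20\epsilon$-separated set $Z$ of good points thus satisfies
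$$|Z|\ge(66\delta)^{-D}>2^D.\tag{8.4}$$
For $v\in Z$ choose $x_v,y_v\in Q$ with $|x_v-v|\le2\epsilon$ and $|y_v-\sigma v|\le2\epsilon$.

*The function class.* Let $v\ne v'$ in $Z$, and put $u=|v-v'|\ge20\epsilon$. Since $(y_v-y_{v'})/2\in K$,
$$\|S\sigma(x_v-x_{v'})\|_\infty\ge\tfrac12\langle y_v-y_{v'},\sigma(x_v-x_{v'})\rangle\ge\tfrac12(u^2-8\epsilon u-16\epsilon^2)\ge100\epsilon^2.$$
Hence $e_j(S\sigma Q)\ge e_D(S\sigma Q)\ge50\delta^2b^2$.

*Volumes.* The body $W=P_FK$ has nonempty interior in $F$, because the basis functions are linearly independent. It contains the $16\epsilon$-separated points $P_Fx_v$. Let $\Gamma$ be the covariance of the uniform distribution on $W$. By invariance, $\Gamma$ is scalar on each $E_\xi\subset F$.

By Markov's inequality, the ellipsoid $\mathcal E=\sqrt{2D}\,\Gamma^{1/2}(B\cap F)$ contains at least half the volume of $W$. Packing translates of $\frac12(W\cap\mathcal E)$ into $\frac32W$ shows that $2\cdot3^D$ translates of $\mathcal E$ cover $W$.

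Let $\Omega$ consist of the frequencies at which the semi-axes of $\mathcal E$ are at least $\epsilon$. Write the product of these $d=d(\Omega)$ semi-axes as $\Pi\epsilon^d$. Then $3^d\Pi$ balls of radius $2\epsilon$ suffice to cover $\mathcal E$. A ball of this radius contains at most one point $P_Fx_v$, so (8.4) gives
$$\Pi\ge(1200\delta)^{-D}>1.$$
In particular, $\Omega$ is nonempty.

The image of the uniform distribution on $W$ under $P_\Omega$ is even, log-concave and supported on $P_\Omega K$. By Proposition 2.5, $\operatorname{vol}(P_\Omega K)\ge\Pi\epsilon^d(C_0\sqrt{2D})^{-d}$. Consequently
$$\frac{\operatorname{vol}(P_\Omega K)}{\omega_d}\ge\Pi\epsilon^d(6C_0)^{-d}\Big(\frac dD\Big)^{d/2}\ge\Pi\epsilon^d(8C_0)^{-D}\ge2^D\epsilon^d.$$
Here we used $(d/D)^{d/2}\ge\exp(-D/(2\mathrm e))$ and the choice of $\delta$. Thus $V_j(k)\ge V_D(k)\ge\delta^2b^2$. ■

**Proof (Theorem 4.4)** Write the right side of (4.4) as $C\Delta_n$, and assume that $\Delta_n$ is finite. The terms with $n\le j\le2n$ show that $e_{2n}(k)\le2\Delta_n$. For $\epsilon>e_{2n}(k)$ put
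$$Q:=\{x\in K:\|S\sigma x\|_\infty\le\epsilon\}.$$
This set is compact, convex, symmetric and invariant. If $x,x'\in K$ have images under $S\sigma$ in one ball of radius $\epsilon$, then $(x-x')/2\in Q$. Thus $2^{2n}$ translates of $2Q$ cover $K$.

Proposition 4.3 gives $b_j(Q)^2\le C\min\{\epsilon,e_j(k)\}$. For $1\le m\le n$, splitting the sum at $j=n$ yields
$$\Sigma_m(Q)\le CL(n/m)\sqrt n\,\big(\sqrt\epsilon+\sqrt{\Delta_n}\big)\le C\sqrt m\,\frac nm\,\big(\sqrt\epsilon+\sqrt{\Delta_n}\big).$$
Apply Proposition 4.2 with $\eta=1$, and let $\epsilon$ decrease to $e_{2n}(k)$. We obtain $e_{Cn}(K)^2\le C\Delta_n$.

The hypothesis on $k'$ means that $k'(x,y)=\langle\Phi(x),\theta\Phi(y)\rangle$ for a contraction $\theta$. Proposition 3.1 now gives (4.4). Inequality (4.5) follows from
$$\sum_{j\ge n}L(j/n)(n/j)^{\alpha/2}j^{-1/2}\le C(\alpha-1)^{-2}\sqrt n.\qquad\blacksquare$$

**Proof (Theorem 4.5)** Suppose that $e_j(k)\le Aa_j$ for all $j\ge1$, or that $V_j(k)\le Aa_j$ for all $j\ge1$. In either case Proposition 4.3 gives $b_j(K)^2\le CAa_j$. By regularity, for $1\le m\le n$,
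$$\Sigma_m(K)\le C\sqrt{Ama_m}\le C\sqrt{Aa_n}\,\sqrt m\,(n/m)^{\beta/2}.$$
Proposition 4.2 gives $e_0(K)^2\le CAa_1$ and $e_{Cn}(K)^2\le CAa_n$. Regularity absorbs the constant in the index, so $e_n(K)^2\le CAa_n$ for all $n$. The reverse comparisons follow from (4.3) and Proposition 3.1. For the first few indices use $e_0(K)\le2e_1(K)$, which holds because $K$ contains a segment of length $2e_0(K)$.

For the last assertion, let $(x_n)$ and $(y_n)$ be two of the three nonincreasing sequences, with $y_n\asymp a_n$. We already know that $x_n=O(a_n)$. Suppose that $x_n\le l^{-4\beta}a_n$ for some $n$ and some integer $l$. Then $x_j\le l^{-2\beta}a_j$ for $n\le j\le l^2n$. Put $\zeta=(\alpha-1)/2$ and
$$a'_j:=a_j\max\Big\{\frac j{ln},\frac{ln}j\Big\}^\zeta.$$
This sequence is regular with exponents $\alpha-\zeta$ and $\beta+\zeta$, and $\sup_jx_j/a'_j=O(l^{-\zeta})$. The first part gives $y_{ln}=O(l^{-\zeta})\,a_{ln}$, uniformly in $n$. This is impossible for large $l$, so $x_n\asymp a_n$. ■

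**Proof (Theorem 5.1)** Put $N=4^i$. Up to signs and repetitions, the $i$-th block $T_i$ of $T_k$ is $t_iN^{-1/2}$ times an $N\times N$ sign matrix. Such a matrix has norm $N^{1/4}$ from $\ell_1^N$ to $\ell_4^N$. Combining the two estimates of Proposition 2.6 gives
$$e_{2j}(T_i)\le\frac{Ct_i}N\Big(\frac Nj\log\Big(1+\frac Nj\Big)\Big)^{3/4}\qquad(1\le j\le N).$$
Together with $\|T_i\|\le t_iN^{-1/2}$, this implies
$$e_j(T_i)\le\frac{Ct_i}N\Big(\frac N{j+1}\Big)^{4/5}\qquad(0\le j\le N).\tag{8.5}$$
By Proposition 2.7, $e_n(k)=O(n^{-1}\log^{-\kappa}n)$ whenever $t_i\le i^{-\kappa}$ with $\kappa\ge0$. For $t_i=i^{-\kappa}$, the matching lower bound follows from $|\lambda_n|\le2e_n(k)$.

The kernel $|k|$ is convolution with $\sum_it_i\varepsilon_i\mathbf 1\{x_i=0\}$. Integrating it against product probability measures shows that its class contains every function
$$\sum_it_i\varepsilon_ip_i(x_i),$$
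where each $p_i$ is a probability vector on $\mathbb Z_2^{2i}$. The uniform distance between two such functions is $\sum_it_i\|p_i-p'_i\|_\infty$.

For part 1, take $t_i=h_{i-1}-h_i\le1$. Choose $2^n+1$ sequences of point masses that are pairwise different in every block $i>n$. The resulting functions are separated by at least $\sum_{i>n}t_i=h_n$.

For part 2, let $l=\lceil\log_2n\rceil$ and $r=\lceil8n/l^2\rceil$, so that $r\le2^l$ for large $n$. In each block $l<i\le2l$ there are at least $(4^i/r)^r\ge2^{lr}$ uniform distributions on sets of size $r$. Any two are at $\ell_\infty$ distance $1/r$. Use $2^{lr}$ of them as an alphabet, and keep all other blocks fixed.

Fewer than $l/2$ changes in a word of length $l$ produce at most $2^l2^{l^2r/2}$ words. Greedy selection therefore gives at least $2^{l^2r/2-l}>2^n$ words that differ pairwise in at least $l/2$ places. The corresponding functions are separated by at least
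$$\frac l2\cdot\frac{(2l)^{-\kappa}}r\ge c\,\frac{l^{3-\kappa}}n.\qquad\blacksquare$$
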